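# When Generalization Prevents Recovery: An Exact Law for Spurious Forgetting in a Normalized Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Old facts that vanish early in finetuning sometimes return without replay. Palit et al. (2026) suggested that they stay hidden when the new answers can be predicted from their subjects, so that generalization comes at the price of recovery. We prove such a trade-off in their normalized associative memory, under gradient flow from an idealized pretrained state. For symmetric data and a frozen readout, the final squared length of the new representations is exactly inversely proportional to the kernel complexity of the new answers. The same law holds with both layers trained when the answers lie in an eigenspace of the key overlaps. It yields a sharp threshold for recovery: among $n$ new facts, a hint occupying a fraction of order $1/n$ of each key can make the collapse permanent. For a frozen readout we also show that old facts can recover and then collapse again, and that removing the normalization reverses the effect of the hint. Finally, for a frozen readout and a large vocabulary, a rule with a small fraction $\varepsilon$ of exceptions leaves a shift of order $\varepsilon^{-1/2}$ whenever the new facts are fitted.

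## 1 Introduction

A network that stops producing an old answer during finetuning may still store it. Zheng et al. (2025) called this spurious forgetting, and Palit et al. (2026) found a case in which it repairs itself. In their experiments, training on new facts moves all old representations by a common shift, which hides the old answers. The shift then recedes, and recall returns. A two-layer associative memory with a normalization layer reproduces the effect.

Their experiment on a pretrained language model left a puzzle. Old facts came back after finetuning on invented people with random attributes, but not after finetuning on real products and their manufacturers. They proposed that a product says something about its manufacturer, and that structure which helps generalization also keeps the shift in place. Their minimal model contains no such structure, and their equation for the shift does not determine where it ends. This leaves a question open:

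<p align="center"><em>How much recovery does generalization cost?</em></p>

We answer it by adding predictable answers to the minimal model and following finetuning to its end. The mechanism is a conservation law. Behind a normalization layer, gradient flow can move weight norm between directions but cannot remove it. Arbitrary facts spend this norm on memorization. Predictable facts do not need it, so it moves into shared directions, where the old facts read it.

Under the assumptions of Section 2, we prove the following.

- **An exact law for the final shift.** On symmetric data, the final squared length of the new states is proportional to the complexity of random targets divided by that of the true answers. We prove this for a frozen readout and, under an eigenspace condition, for every learning rate of the readout (Theorem 2).
- **A sharp threshold for recovery.** Suppose that a hint lets an unseen subject inherit a fraction $\tau$ of what was learned about its answer. The strength an old fact needs in order to return is then multiplied by $(1-\tau)^{-1/2}$, whether or not the readout is trained (Theorem 3). The overlap between old and new keys is the same for every $\tau$.
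- **A law for imperfect rules.** With a frozen readout and a large vocabulary, a small fraction $\varepsilon$ of exceptions brings the shift at fitted states from order $\sqrt n$ down to order $\varepsilon^{-1/2}$ (Theorem 5). The exceptions need no symmetry.

## 2 A memory in which new answers can be predicted

**Model.** There are $n$ new facts, with keys $k_b$ and answers $y_b$. Their Gram matrix $G_{bb'}=k_b^\top k_{b'}$ is positive definite. The new answers form a set $\mathcal B$ of $Q$ tokens, with $2\le Q<n$. The other $V-Q\ge2$ tokens form the set $\mathcal A$ of old answers, and we write $\chi=1-Q/V$. A key $k$ is mapped to
$$h=Wk,\qquad r=\|h\|,\qquad x=h/r,\qquad \pi=\mathrm{softmax}(Ux).$$
A fact is *recalled* if its answer has the strictly largest logit. Finetuning is gradient flow on the mean cross-entropy $L$ of the new facts:
$$\dot W=-\nabla_WL,\qquad \dot U=-\eta\nabla_UL .$$
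The readout is frozen if $\eta=0$. The parametrization of Palit et al. corresponds to $U=\sqrt d\,W_2$ and $\eta=d$.

**The pretrained state.** Except in Proposition 1, we assume the following.

1. The readout starts at $U(0)=\theta\,[\,I_V\ \ 0\,]$ with $\theta>0$. We call the first $V$ hidden coordinates *visible* and the others *invisible*.
2. The new states start at $h_b(0)=\sigma\xi_b$, where $\sigma>0$ and the $\xi_b$ are orthonormal and invisible.
3. An old fact with answer $j\in\mathcal A$ starts at $\rho\mathbf 1_j$ plus an invisible vector orthogonal to all $\xi_b$. Here $\mathbf 1_j$ is a one-hot vector, and we call $\rho>0$ the *strength* of the fact. Its key has overlap $\alpha>0$ with every new key.

These assumptions set to zero the small random overlaps of a wide network. They remove fact-specific erosion, so all the forgetting below is spurious.

In all our examples $G$ has a constant row sum $\lambda_0$. Every old state then moves by the same vector, the *common shift*
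$$\zeta\,\big(\bar h(t)-\bar h(0)\big),\qquad \zeta=n\alpha/\lambda_0, \tag{1}$$
where $\bar h$ is the mean of the new states (Appendix A).

**Hinted facts.** Our main example divides the new subjects into $Q$ kinds of equal size. A subject of kind $i\in\mathcal B$ has answer $i$ and key
$$k_b=\sqrt\alpha\,\mu+\sqrt\beta\,\mu_i+\sqrt\gamma\,e_b,\qquad \gamma=1-\alpha-\beta>0,$$
where $\mu$, the $\mu_i$ and the $e_b$ are orthonormal. The direction $\mu_i$ is a hint about the answer, and $\beta=0$ gives arbitrary facts. Old keys share only $\mu$ with the new ones.

Finetuning displaces the states of kind $i$ relative to the mean. An unseen subject of that kind inherits the fraction
$$\tau_n=\frac{n\beta/Q}{\gamma+n\beta/Q} \tag{2}$$
of this displacement (Appendix A). We call $\tau_n$ the *transfer* and use it to measure generalization.

## 3 Normalization ties the shift to generalization

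### 3.1 A conserved norm has to be spent

Let $H$ be the matrix with rows $h_b$. Then $E=\mathrm{tr}(H^\top G^{-1}H)$ is the squared norm of $W$ on the span of the new keys. Scale invariance is known to conserve such norms (Arora, Li and Lyu, 2019; Kunin et al., 2021). We rewrite this as a statement about prediction.

Let $\tilde h_b$ be the leave-one-out prediction of $h_b$: the value at $k_b$ of the minimum-norm linear map that sends every other new key to its current state. With weights $\omega_b=(G^{-1})_{bb}/\mathrm{tr}\,G^{-1}$, put
$$\bar r^2=\sum_b\omega_br_b^2,\qquad \mathcal P=\bar r^{-2}\sum_b\omega_b\langle h_b,\tilde h_b\rangle .$$
Thus $\mathcal P$ is the share of a new state that the other new facts predict.

**Proposition 1.** *Let $W$ follow gradient flow, and let the normalization be followed by any smooth network and loss, trained in any way. As long as no new state vanishes, $E$ is constant and*
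$$\bar r(t)^2\,\big(1-\mathcal P(t)\big)=E/\mathrm{tr}\,G^{-1}.$$
*For the pretrained state of Section 2, the right side is $\sigma^2$.*

States can therefore become predictable only by becoming long. Their length does not affect the new facts, because it is normalized away. It does affect the old facts, which receive the unnormalized mean through (1).

### 3.2 The complexity of the new answers sets the final shift

Proposition 1 does not say how predictable the states become. That depends on the limit of a nonconvex flow. We call the data *symmetric* if the permutations of the new facts that preserve both $G$ and the partition by answer act transitively.

**Theorem 2.** *Let the data be symmetric, and assume one of the following:*

*(a) $\eta=0$;*

*(b) $\eta>0$, and the centered indicator vectors of the $Q$ answers are eigenvectors of $G$ with a common eigenvalue.*

*Put $\chi_\eta=\chi$ in case (a) and $\chi_\eta=\sqrt\chi$ in case (b). Then the flow exists for all time and $L$ tends to its infimum. The cosines between new states converge to*
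$$\mathbf C_{bb'}=\begin{cases}1,&y_b=y_{b'},\\[2pt] \dfrac{\chi_\eta-1}{\chi_\eta+Q-1},&y_b\ne y_{b'}.\end{cases}$$
*All new states have the same length $r(t)$, and*
$$r(t)^2\to r_\infty^2=\sigma^2\,\frac{\mathrm{tr}\,G^{-1}}{\mathrm{tr}(G^{-1}\mathbf C)},\qquad \|\bar h(t)\|^2\to\frac{\chi_\eta}{\chi_\eta+Q-1}\,r_\infty^2. \tag{3}$$

The proof is in Appendices A and B. Condition (b) holds for hinted facts. It also holds for parities and modular sums over all combinations of attributes, when key overlaps depend only on which attributes agree.

**Simple answers leave a large shift.** The denominator in (3) is the squared norm of the smallest linear map that sends the keys to the unit codes of their answers. It is the multiclass form of $y^\top G^{-1}y$, the quantity that bounds generalization error in Arora, Du, Hu, Li and Wang (2019). The numerator is the expected value of the same quantity for independent, centered unit targets. The lower the complexity of the answers, the longer the final states and their mean.

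## 4 A vanishing hint decides whether old facts return

### 4.1 Recovery has a sharp threshold

For hinted facts, Theorem 2 determines the fate of each old fact. Define
$$\rho_0=\frac{\sigma}{\sqrt{Q(Q-1)}}\times\begin{cases}1,&\eta=0,\\ (V-Q)\,\chi^{-1/4},&\eta>0,\end{cases}\qquad\quad \rho_\tau=\frac{\rho_0}{\sqrt{1-\tau}},$$
with $\rho_1=\infty$.

**Theorem 3.** *Consider hinted facts with $n\to\infty$, hint sizes $\beta_n\to\beta\in[0,1-\alpha)$, transfer $\tau_n\to\tau\in[0,1]$, and all other parameters fixed. Fix an old fact of strength $\rho$. There is a time $T$, independent of $n$, such that the following hold for all large $n$.*

*(a) **Collapse.** If $\beta=0$, the fact is not recalled at time $T$.*

*(b) **Threshold.** If $\rho>\rho_\tau$, the fact is recalled at all sufficiently late times. If $\rho<\rho_\tau$, it is recalled at no sufficiently late time.*

*(c) **Second collapse.** If $\eta=0$, $\beta=0$ and $2\rho_0/\chi<\rho<\rho_\tau$, the fact is recalled again at some time after $T$, before being lost for good.*

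*(d) **No recovery.** If $\eta=0$ and $\beta>0$, the fact is recalled at no time $t\ge T$.*

The proof is in Appendix C. Take a fact with $\rho>\rho_0$, which collapses and returns when the new facts are arbitrary. By (2), it is lost for good once the hint exceeds
$$\beta_{\rm crit}\sim\frac{Q\gamma}{n}\Big(\frac{\rho^2}{\rho_0^2}-1\Big).$$
This vanishes as the finetuning set grows. For a hint of fixed size, (3) gives a shift of order $\sqrt n$.

Part (c) reproduces the three phases seen by Palit et al.: collapse, recovery and lasting decline. Here the third phase involves no erosion. It is the common shift growing again, and subtracting that shift restores the old state exactly. A decline that follows a recovery is therefore not, by itself, evidence of erasure.

### 4.2 Without normalization, hints protect the old facts

One might expect a useful shared direction to keep the shift large in any model. Removing the normalization shows that this is not so.

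**Proposition 4.** *Take hinted facts with $n$ and $\alpha$ fixed, a frozen readout, and logits $Uh$ in place of $Ux$. At any given value of the finetuning loss in $(0,\log V)$, the length of the common shift is strictly decreasing in $\beta$.*

The layer that makes recovery possible is thus also the source of the trade-off.

## 5 Exceptions to the rule absorb the shift

Real subjects rarely determine their answers. We consider two ways in which they can fall short.

**Narrowing down the answer costs little.** Split $\mathcal B$ into groups of $\nu\ge2$ answers, keep all answers equally frequent, and let a hint of fixed size reveal only the group. These data are symmetric. With a frozen readout,
$$\mathrm{tr}\,G^{-1}=\frac n\gamma+O(1),\qquad \mathrm{tr}(G^{-1}\mathbf C)=\frac n\gamma\cdot\frac{1-1/\nu}{1-1/V}+O(1).$$
By Theorem 2, $r_\infty^2\le2\sigma^2+o(1)$. Subjects can thus reveal all but one bit of their answers while increasing the final shift by at most a factor $\sqrt2+o(1)$. The remaining bit must be memorized, which absorbs the conserved norm.

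**Nearly determining the answer costs much more.** Now start from hinted facts. In each kind, replace the answers of a fraction $\varepsilon$ of the facts by other new answers, in arbitrary proportions that stay fixed as $n$ grows. We call these facts *exceptions* and the others *regular*. For $\varepsilon<1/2$, the number $\varepsilon$ is the Bayes error of predicting the answer from the kind.

Let $v_y$ be the unit vector along $\mathbf 1_y-\mathbf 1/V$. With a frozen readout, it is the unique optimal normalized state for answer $y$. Put $C_0=10^7$, a constant we have not optimized. The new facts are *fitted* if $\|x_b-v_{y_b}\|\le1/(C_0Q^2)$ for all $b$.

**Theorem 5.** *Let $\eta=0$, fix $\alpha,\beta,\gamma>0$, and let $V\ge C_0Q^2$. There are $\varepsilon_0,c>0$, depending only on $\alpha,\beta,\theta,Q,V$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and all large $n$. At every time at which the new facts are fitted, an old fact is recalled if $\rho>4\sigma/\sqrt\varepsilon$, and is not recalled if $\rho<c\,\sigma/\sqrt\varepsilon$.*

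By Lemma A.1, the new facts are eventually fitted unless some new state approaches the origin, where the normalization is undefined. We do not exclude that event for these data.

The first claim of the theorem follows from conservation. The second does not, because the exceptions could in principle take up the whole norm by becoming much longer than the regular states. Appendix D shows that the dynamics rule this out.

## 6 Discussion

The model, the common shift and the suggestion of a trade-off are due to Palit et al. (2026). Our results confirm the trade-off in their model and revise its explanation in two ways. Recovery does not require subjects that reveal nothing, since it survives whenever enough remains to be memorized. Conversely, a reliable hint can prevent recovery even when it is a vanishing part of each key. For language models, this suggests a test: making a small share of the real manufacturers unpredictable should reduce the lasting shift.

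Other accounts of forgetting use different variables. Kaplan et al. (2026) relate it to the overlap between new and stored keys, through a first-order analysis of an associative memory. That overlap is fixed in Theorem 3, where only the overlaps among new keys change. Luo et al. (2026) separate fast suppression from a slow drift driven by optimizer noise, whereas our second collapse occurs without noise. We are not aware of an earlier theorem that links the lasting shift to the predictability of the new answers.

Several of our tools are known. Cabannes et al. (2024) reduce the training of unnormalized associative memories to interacting particles. The monotone normalized margin in Appendix B adapts the argument of Lyu and Li (2020). The limiting geometry in Theorem 2 is a form of neural collapse (Papyan et al., 2020), tilted by the answers that never occur in finetuning. What matters for forgetting is its scale, which the finetuning loss does not see.

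**Limitations.** We study gradient flow without weight decay, and we do not model pretraining. Our new facts start from uniform predictions rather than confident errors. We give no convergence rate for a trained readout, so its limit may be approached very slowly. Theorem 5 concerns fitted states and needs a large vocabulary. We have not tested these predictions in Transformers.

## References

- S. Arora, S. Du, W. Hu, Z. Li and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.
- S. Arora, Z. Li and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.
- V. Cabannes, B. Şimşek and A. Bietti. Learning associative memories with gradient descent. *ICML*, 2024.
- G. Kaplan, Z. Gekhman, Z. Zhu, L. Rozner, Y. Reif, S. Swayamdipta, D. Hoiem and R. Schwartz. Why fine-tuning encourages hallucinations and how to fix it. arXiv:2604.15574, 2026.
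- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.
- Y. Luo, J. H. Lee, A. M. Saxe and A. Sclocchi. Two timescales of forgetting in fine-tuning of language models: fast behavioral suppression and slow representational drift. arXiv:2611.33302, 2026.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- V. Palit, F. Draye, N. Zucchet, Z. Jin and B. Schölkopf. When forgetting is not catastrophic: on the mechanics of spurious forgetting. arXiv:2610.08718, 2026.
- V. Papyan, X. Y. Han and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- J. Zheng, X. Cai, S. Qiu and Q. Ma. Spurious forgetting in continual learning of language models. *ICLR*, 2025.

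# Appendix

| Result | Readout | Data | Proof |
|---|---|---|---|
| Proposition 1 | any network | arbitrary | A.1 |
| Theorem 2(a) | frozen | symmetric | A.2 |
| Theorem 2(b) | trained | symmetric, answers in an eigenspace | B |
| Theorem 3 | either; frozen in (c), (d) | hinted | C.1–C.4 |
| Proposition 4 | frozen, no normalization | hinted | C.5 |
| Theorem 5 | frozen | hinted, with exceptions | D |

The letters $c$ and $C$ denote positive constants that may change from line to line.

## A Conservation and the frozen readout

### A.1 The equations of motion

Let $\ell_b$ be the loss of fact $b$ as a function of $x_b$. Put
$$g_b=-\nabla\ell_b(x_b),\qquad \Gamma_b=\langle g_b,x_b\rangle,\qquad F_b=(g_b-\Gamma_bx_b)/r_b .$$
Then $\dot W=\frac1n\sum_bF_bk_b^\top$. If $F$ is the matrix with rows $F_b$, this gives
$$\dot H=GF/n,\qquad \langle F_b,h_b\rangle=0. \tag{4}$$

An old state has velocity $\alpha\bar F$, where $\bar F$ is the mean of the $F_b$. The mean $\bar h$ has velocity $\lambda_0\bar F/n$. This proves (1).

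For hinted facts, let $\bar h_i$ and $\bar F_i$ be means over kind $i$. Then $\bar h_i-\bar h$ has velocity $(\gamma/n+\beta/Q)(\bar F_i-\bar F)$. For unseen subjects the term $\gamma/n$ is absent, which gives (2).

**Proof of Proposition 1.** By (4), $\dot E=\frac2n\sum_b\langle h_b,F_b\rangle=0$. Block inversion of $G$ gives the standard leave-one-out formula $h_b-\tilde h_b=(G^{-1}H)_b/(G^{-1})_{bb}$. Hence
$$E=\sum_b(G^{-1})_{bb}\langle h_b,h_b-\tilde h_b\rangle=\bar r^2(1-\mathcal P)\,\mathrm{tr}\,G^{-1}.$$
If $H(0)H(0)^\top=\sigma^2I$, then $E=\sigma^2\,\mathrm{tr}\,G^{-1}$. ∎

### A.2 Convergence with a frozen readout

Let $\eta=0$. The loss $\ell_y$ of answer $y$ is convex in $x$. Its negative gradient $g=\theta(\mathbf 1_y-\pi)$ is visible and nonzero, with $\|g\|\le\sqrt2\,\theta(1-\pi_y)$. At $x=v_y$ we have $g=\Gamma_*v_y$ for some $\Gamma_*>0$. Put $\ell_*=\ell_y(v_y)$. Convexity gives, for $\|x\|\le1$,
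$$\ell_y(x)-\ell_*\ \ge\ \Gamma_*(1-\langle x,v_y\rangle)\ \ge\ \tfrac12\Gamma_*\|x-v_y\|^2. \tag{5}$$
By the same argument, any unit $x$ with $g=\Gamma x$ and $\Gamma>0$ minimizes $\ell_y$ on the ball, and so equals $v_y$.

**Lemma A.1.** *Let $\eta=0$, with arbitrary $G$ and answers. If the $r_b$ stay bounded away from zero, then $H$ converges and $x_b\to v_{y_b}$ for all $b$.*

*Proof.* Conservation bounds $H$, so it stays in a compact set on which $L$ is analytic. Equation (4) is a gradient flow in the coordinates $G^{-1/2}H$. A gradient trajectory of an analytic function that stays in a compact subset of its domain converges to a critical point (Łojasiewicz, 1984). At the limit, $g_b=\Gamma_bx_b$. Hence $\Gamma_b\neq0$ and $x_b$ is visible.

Each invisible column of $H$ solves the linear equation
$$\dot w=-GD(t)w/n,\qquad D=\mathrm{diag}(\Gamma_b/r_b^2).$$
These columns span $\mathbb R^n$ at time zero and tend to zero, so every solution tends to zero. The matrix $D(t)$ converges to an invertible $D_\infty$. Since $D_\infty GD_\infty$ is positive definite, for all large $t$ and every solution,
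$$\tfrac{d}{dt}\,w^\top D_\infty w=-\tfrac2n\,w^\top D_\infty GD(t)\,w\le0 .$$
If $D_\infty$ had a negative entry, a solution started late with $w^\top D_\infty w<0$ could not tend to zero. Thus every limiting $\Gamma_b$ is positive, and $x_b\to v_{y_b}$. ∎

**Proof of Theorem 2(a).** A symmetry of the data permutes the answers. It acts orthogonally on the hidden space by permuting the corresponding visible coordinates and the $\xi_b$. This action preserves the flow and its initial state. By uniqueness and transitivity, all $r_b$ are equal.

Conservation then gives $\lambda_{\min}(G)E\le nr^2\le\lambda_{\max}(G)E$, so the flow is global and Lemma A.1 applies. Distinct $v_y$ have inner product $-1/(V-1)=(\chi-1)/(\chi+Q-1)$. Passing to the limit in $E$ gives $r_\infty^2\,\mathrm{tr}(G^{-1}\mathbf C)=\sigma^2\,\mathrm{tr}\,G^{-1}$. Averaging the entries of $\mathbf C$ gives the limit of $\|\bar h\|^2$. ∎

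## B Training both layers

### B.1 An exact reduction

Assume symmetry and the eigenvector condition. In this subsection $\eta\ge0$.

Let $P_0$ be the projection of $\mathbb R^n$ on the constants, and $P_1$ the projection on the centered functions of the answer. Let $P_i$, $i\ge2$, be the spectral projections of $G$ on the remaining space. Write $\lambda_i$ for the eigenvalue on the range of $P_i$, and $\kappa_i=\lambda_i/n$. Each $P_i$ commutes with the symmetries and so has constant diagonal.

Let $\xi_b^{(i)}$ be the unit vector along $\sum_{b'}(P_i)_{bb'}\xi_{b'}$. Vectors with different $i$ are orthogonal. The vector $u'=\xi_b^{(0)}$ does not depend on $b$, and $\phi'_{y_b}=\xi_b^{(1)}$ depends only on the answer. For $i\ge2$, the $\xi_b^{(i)}$ sum to zero over the facts with any given answer. Define also the visible unit vectors
$$\phi_y=\frac{\mathbf 1_y-\mathbf 1_{\mathcal B}/Q}{\sqrt{1-1/Q}},\qquad u=\sqrt{Q\chi}\,\Big(\frac{\mathbf 1_{\mathcal B}}{Q}-\frac{\mathbf 1_{\mathcal A}}{V-Q}\Big).$$
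Both $(\phi_y)$ and $(\phi'_y)$ are regular simplices centered at zero.

We claim that there are $a,s,p,q\in\mathbb R^2$ and scalars $\nu_i$ such that
$$h_b=a_1\phi_{y_b}+a_2\phi'_{y_b}+s_1u+s_2u'+\sum_{i\ge2}\nu_i\xi_b^{(i)},$$
$$U\phi_y=\frac{p_1\phi_y}{\sqrt{Q-1}},\qquad U\phi'_y=\frac{p_2\phi_y}{\sqrt{Q-1}},\qquad Uu=q_1u,\qquad Uu'=q_2u,$$
with $U=U(0)$ on the orthogonal complement of $u$, $u'$ and the two simplices. This holds at time zero, with
$$a=\big(0,\sigma\sqrt{(Q-1)/n}\big),\quad s=(0,\sigma/\sqrt n),\quad p=(\theta\sqrt{Q-1},0),\quad q=(\theta,0).$$

In such a state, $r^2=\|a\|^2+\|s\|^2+\sum\nu_i^2$. The logits of fact $b$ are $A\phi_{y_b}/\sqrt{Q-1}+Bu$, where $A=\langle p,a\rangle/r$ and $B=\langle q,s\rangle/r$. Its margins over a wrong new answer and over an old answer are
$$m_1=\frac{\sqrt Q}{Q-1}A,\qquad m_2=\frac A{\sqrt Q}+\frac B{\sqrt{Q\chi}} .$$
Let $w_1$ and $w_2$ be the total probabilities of these two types of error, and put
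$$f_1=\frac{\sqrt Q}{Q-1}w_1+\frac{w_2}{\sqrt Q},\qquad f_0=\frac{w_2}{\sqrt{Q\chi}}.$$
Then $\mathbf 1_{y_b}-\pi_b=\sqrt{Q-1}\,f_1\phi_{y_b}+f_0u$, and $\Gamma=f_1A+f_0B=w_1m_1+w_2m_2$.

Substitute this in (4) and in $\dot U=\frac\eta n\sum_b(\mathbf 1_{y_b}-\pi_b)x_b^\top$. The mean of $\phi_y\phi_y^\top$ is $1/(Q-1)$ times the projection on the span of the $\phi_y$. The claimed form is therefore preserved, with
$$\begin{aligned}\dot a&=\kappa_1\Big(\frac{f_1p}r-\frac{\Gamma a}{r^2}\Big),&\qquad \dot p&=\frac{\eta f_1a}r,&\qquad \dot\nu_i&=-\frac{\kappa_i\Gamma\nu_i}{r^2},\\ \dot s&=\kappa_0\Big(\frac{f_0q}r-\frac{\Gamma s}{r^2}\Big),& \dot q&=\frac{\eta f_0s}r .\end{aligned} \tag{6}$$
Conservation reads
$$\|a\|^2/\kappa_1+\|s\|^2/\kappa_0+\textstyle\sum_i\nu_i^2/\kappa_i=E. \tag{7}$$
Thus $r$ is bounded above and away from zero, and the flow is global. By (6), all coordinates stay nonnegative. Hence $\Gamma\ge0$, and the coordinates of $p$ and $q$ are nondecreasing.

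### B.2 Proof of Theorem 2(b)

Let $\eta>0$ and $R^2=\|p\|^2+\|q\|^2$. Change time by dividing the right sides of (6) by $w_1+w_2$. The new time runs over $[0,\infty)$: if it were bounded, $R$ would be bounded and $w_1+w_2$ would be bounded below, a contradiction.

We may therefore use (6) with $w_1+w_2=1$. Then $f_0$ and $f_1$ are bounded, and $f_1\ge Q^{-1/2}$. The flow is now gradient ascent on
$$\Lambda=-\log\big((Q-1)e^{-m_1}+(V-Q)e^{-m_2}\big).$$
The difference $\Gamma-\Lambda$ is the entropy of the prediction conditioned on an error, so
$$\Lambda\le\min(m_1,m_2)\le\Gamma\le\Lambda+\log V.$$
Write $\hat a=a/r$, $\hat s=s/r$, $\hat p=p/R$, $\hat q=q/R$ and $\hat\Gamma=\Gamma/R$. Then $\dot R=\eta\hat\Gamma$, and
$$\dot\Lambda\ge\eta\big(f_1^2\|\hat a\|^2+f_0^2\|\hat s\|^2\big)+c\,\|f_1p-\Gamma\hat a\|^2+c\,\|f_0q-\Gamma\hat s\|^2. \tag{8}$$

**The loss tends to zero.** Suppose that the nondecreasing function $\Lambda$ is bounded. Then $\Gamma$ is bounded, and (8) shows that $\hat a$ and $f_1p-\Gamma\hat a$ are square integrable in time. So is $p$, which contradicts $p_1\ge p_1(0)>0$. Hence $\Lambda\to\infty$.

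**The normalized margin converges.** Put
$$\Delta=\|f_1\hat a-\hat\Gamma\hat p\|^2+\|f_0\hat s-\hat\Gamma\hat q\|^2+\|f_1\hat p-\hat\Gamma\hat a\|^2+\|f_0\hat q-\hat\Gamma\hat s\|^2 .$$
The component of $(f_1\hat a,f_0\hat s)$ along the unit vector $(\hat p,\hat q)$ is $\hat\Gamma$. Since $R\ge R(0)$, inequality (8) gives $\dot\Lambda\ge\eta\hat\Gamma^2+c\Delta$. Using $\Lambda\le\Gamma$, we get
$$\tfrac d{dt}(\Lambda/R)\ge c\Delta/R .$$
The ratio $\Lambda/R$ is bounded and eventually positive, so it increases to a limit $m_\infty>0$. It follows that $\hat\Gamma\to m_\infty$, that $R\sim\eta m_\infty t$, and that
$$\int_1^\infty\Delta\,\frac{dt}t<\infty. \tag{9}$$

**The readout keeps a component along the shift.** We show that $\hat q$ does not tend to zero. Suppose that it does. Then $B=o(R)$, while $A\ge cR$ for large $t$. So $m_1-m_2\to\infty$ and $w_2\to1$. Therefore
$$m_\infty\le Q^{-1/2}<(Q\chi)^{-1/2}=\lim f_0 .$$
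Write $\dot s=\kappa_0(\Gamma/r^2)(f_0rq/\Gamma-s)$. Since $q/\Gamma\to0$ and $\Gamma\to\infty$, we have $s\to0$. Also $\nu_i\to0$, so (7) shows that $r$ tends to $r_*=\sqrt{\kappa_1E}$.

Consider $\Psi=q_1+\eta r_*s_1/(\kappa_0R)>0$. By (6),
$$\dot\Psi=\frac{\eta f_0r_*}{r}\,\frac{q_1}R+\frac{\eta s_1}r\Big(f_0-\hat\Gamma\frac{r_*}r-O(R^{-2})\Big).$$
Choose $f$ with $m_\infty<f<\lim f_0$. For large $t$,
$$\dot\Psi\ge\eta fq_1/R+cs_1\ge\eta f\Psi/R,\qquad \dot R\le\eta f.$$
Hence $\Psi/R$ is positive and eventually nondecreasing. But $\hat q\to0$ implies $\Psi/R\to0$, a contradiction.

**The margin is optimal.** There is thus a $\delta>0$ such that $\|\hat q\|\ge2\delta$ at arbitrarily large times. As $\hat q$ is Lipschitz in $\log t$, the set where $\|\hat q\|\ge\delta$ has infinite measure for $dt/t$. By (9), it contains a sequence of times tending to infinity along which $\Delta\to0$. Pass to a subsequence on which all the normalized quantities and $w_1,w_2$ converge.

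In the limit $\hat q\ne0$, and also $\hat p\ne0$ because $m_1\ge\Lambda$. The four equations expressed by $\Delta=0$ then force $f_1=f_0=m_\infty$.

The difference $f_0-f_1$ is affine in $w_2$, negative at $w_2=0$ and positive at $w_2=1$. It vanishes at a unique pair $w_1^*,w_2^*>0$, where the common value must therefore be $m_\infty$. At all times, by Cauchy–Schwarz,
$$\Lambda\le\min(m_1,m_2)\le w_1^*m_1+w_2^*m_2=m_\infty(A+B)\le m_\infty R .$$
Since $\Lambda/R\to m_\infty$, we get $(m_1-m_2)/R\to0$ and $(A+B)/R\to1$. The first limit gives $B/A\to\sqrt\chi/(Q-1)$. The second gives $\hat a-\hat p\to0$, $\hat s-\hat q\to0$ and $\nu_i\to0$. Consequently
$$\|s\|^2/\|a\|^2\to\chi_\eta/(Q-1). \tag{10}$$

The cosine between states with the same answer tends to one. For different answers it is $(\|s\|^2-\|a\|^2/(Q-1))/r^2+o(1)$, which tends to the stated entry of $\mathbf C$. Conservation gives (3) as in case (a). ∎

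Relation (10) also holds for $\eta=0$, by Theorem 2(a).

## C Hinted facts

Here $\lambda_2=\gamma$, $\lambda_1=\gamma+n\beta_n/Q$ and $\lambda_0=\lambda_1+n\alpha\le n$. In particular $\alpha\le\zeta\le1$.

By (1) and Appendix B.1, the logits of an old fact with answer $j$ are a positive multiple of
$$\theta\rho\,\mathbf 1_j+\big[(q_1-\theta)\rho\,u_j+\zeta\langle q,s-s(0)\rangle\big]u .$$
Its answer always beats the other old answers. It beats the new answers exactly when
$$\rho\Big(\theta+\frac{q_1-\theta}{V-Q}\Big)>\frac{\zeta\,\langle q,s-s(0)\rangle}{\sqrt{Q\chi}} . \tag{11}$$
For $\eta=0$ this reads $\zeta s_1<\rho\sqrt{Q\chi}$.

### C.1 Collapse: proof of Theorem 3(a)

If $\beta_n\to0$, then $\kappa_1,\kappa_2\to0$ and $\kappa_0\to\alpha$. On bounded time intervals, the solution of (6) converges to the solution with $a=0$, $s_2=q_2=0$, $\nu_2=\sigma$ and
$$\dot s_1=\alpha f_0q_1\sigma^2/r^3,\qquad \dot q_1=\eta f_0s_1/r .$$
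If $s_1$ stayed bounded in this limit system, then $\int f_0\,dt$ would be finite. Then $q_1$ would be bounded, so $f_0$ would be bounded below, a contradiction.

We can therefore choose $T$ with $s_1(T)>\rho\sqrt{Q\chi}$ in the limit system. The left side of (11) is at most $\rho q_1$, and $\zeta\to1$. So (11) fails at time $T$ for large $n$. ∎

### C.2 The threshold: proof of Theorem 3(b)

Let $s_\infty=\lim_t\|s(t)\|$. By (7) and (10),
$$s_\infty^2=\frac{\kappa_1E}{(Q-1)/\chi_\eta+\kappa_1/\kappa_0},\qquad \kappa_1E=\frac{\sigma^2}{1-\tau_n}\,(1+o(1)). \tag{12}$$
If $\tau=1$, then $s_\infty\to\infty$ as $n\to\infty$. If $\tau<1$, then $\beta=0$, $\zeta\to1$ and
$$s_\infty^2\to\frac{\chi_\eta\sigma^2}{(Q-1)(1-\tau)}.$$
For $\eta=0$ we have $s_1(t)\to s_\infty$, and the claim follows from (11).

For $\eta>0$, Appendix B.2 gives $\|q\|\to\infty$ and $\langle q,s\rangle/\|q\|\to s_\infty$. Dividing (11) by $\|q\|$ settles the case $\tau=1$.

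For $\tau<1$ we also need the direction of $q$. Put $D=q_1s_2-q_2s_1$. By (6), for $t>0$,
$$\dot D=-\frac{\kappa_0\Gamma}{r^2}D,\qquad \frac d{dt}\frac{s_2}{s_1}=-\frac{\kappa_0f_0D}{rs_1^2}.$$
Since $D(0)>0$, we have for all $t\ge T$
$$0\le q_2/q_1\le s_2/s_1\le s_2(T)/s_1(T).$$
The last ratio tends to zero as $n\to\infty$, by Appendix C.1. Now divide (11) by $\|q\|$, and let first $t$ and then $n$ tend to infinity. The left side tends to $\rho/(V-Q)$, and the right side tends to $\rho_\tau/(V-Q)$. ∎

### C.3 The temporary recovery: proof of Theorem 3(c)

Let $\eta=0$. Write $a,s$ for $a_1,s_1$, and put $N^2=r^2-a^2-s^2$. By (6), $N$ is nonincreasing, so $N\le\sigma$. Put
$$\psi=\frac{f_0q_1}{f_1p_1}\le\psi_0=\frac1{\sqrt{\chi(Q-1)}} .$$
Equation (6) becomes
$$\dot a=\frac{\kappa_1f_1p_1}{r^3}\big(s^2+N^2-\psi as\big),\qquad \dot s=\frac{\kappa_0f_1p_1}{r^3}\big(\psi(a^2+N^2)-as\big).$$

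The hypotheses give $(1-\tau)^{-1/2}>2$. By (10) and (12), $a$ eventually exceeds $\sigma$. On the other hand, $a(T)\to0$ and $s(T)=O(1)$ as $n\to\infty$. Let $T'$ be the first time after $T$ at which $a=\sigma$.

Suppose that the fact is never recalled on $[T,T']$. Then on this interval $s\ge s_0:=\rho\sqrt{Q\chi}$, and the hypothesis on $\rho$ says that $s_0>2\psi_0\sigma$. The bracket in $\dot a$ therefore lies between $s^2/2$ and $Cs^2$, with $C$ independent of $n$. So we may use $a$ as the variable.

The bracket in $\dot s$ is at most $2\psi_0\sigma^2-as$. This first gives $d(s^3)/da\le C/\kappa_1$, and hence
$$s^2\le C\kappa_1^{-2/3}\quad\text{on }[T,T'].$$
Next choose $\sigma'<\sigma$ with $\sigma's_0>2\psi_0\sigma^2$. For $a\in[\sigma',\sigma]$, the bracket in $\dot s$ is at most $-cs$, so $d(s^2)/da\le-c/\kappa_1$. Thus $s^2$ falls by at least $c/\kappa_1$. As $\kappa_1\to0$, this contradicts the bound on $s^2$.

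The fact is therefore recalled at some time in $(T,T']$. It is later lost for good by part (b). ∎

### C.4 Strong hints: proof of Theorem 3(d)

The next lemma allows exceptions, so that it also serves in Appendix D. Since $\eta=0$, we may rescale states and time so that $\sigma=1$. Let $\ell^i$ be the average of the loss functions of the facts of kind $i$, and put
$$L_{\rm kind}=\frac1Q\sum_i\min_{\|x\|\le1}\ell^i(x).$$
Evaluating $\ell^i$ at $v_i$ shows that $L_{\rm kind}\le\ell_*+2\theta\varepsilon$.

**Lemma C.1.** *Let $\eta=0$ and $\beta_n\to\beta>0$. There is an $\varepsilon_0>0$ with the following property. For $0\le\varepsilon\le\varepsilon_0$ and $\delta>0$, there is a $T$ such that $L(T)\le L_{\rm kind}+\delta$ for all large $n$. Moreover, uniformly on $[0,T]$, every fact $b$ of kind $i$ has $h_b=\xi_b+z_i(t)+o(1)$, where $z_i$ is visible and independent of $n$.*

*Proof.* Define a limit flow on visible vectors by $z_i(0)=0$ and
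$$\dot z_i=\frac\beta QF^i+\frac\alpha Q\sum_{i'}F^{i'},\qquad F^i=\frac{g^i-\Gamma^ix^i}{\sqrt{1+\|z_i\|^2}},$$
where $x^i=z_i/\sqrt{1+\|z_i\|^2}$, $g^i=-\nabla\ell^i(x^i)$ and $\Gamma^i=\langle g^i,x^i\rangle$.

The states $\xi_b+z_i$ solve (4) up to an error $o(1)$ in the norm $\max_b\|\cdot\|$. Indeed, the term $\gamma F_b/n$ is $O(1/n)$. The invisible part of the mean force in a kind is an average of $n/Q$ bounded orthogonal vectors, and so is $O(n^{-1/2})$. Near these states, (4) is Lipschitz in this norm, uniformly in $n$. Grönwall's inequality gives the stated approximation.

It remains to show that $L_\infty=\frac1Q\sum_i\ell^i(x^i)$ tends to $L_{\rm kind}$. We have $-\dot L_\infty\ge\beta Q^{-2}\sum_i\|F^i\|^2$. So $\dot z_i$ is square integrable, and $\|z_i\|^2\le Ct$. Therefore
$$\int_0^\infty\sum_i\|g^i-\Gamma^ix^i\|^2\,\frac{dt}{1+t}<\infty .$$
Along some sequence of times tending to infinity, the $x^i$ thus converge to points with $g^i=\Gamma^ix^i$. The coordinates of $g^i$ on $\mathcal A$ are negative, so $\Gamma^i\neq0$ and $\|x^i\|=1$ there. If every $\Gamma^i$ is positive, these points minimize the convex functions $\ell^i$ on the ball, and we are done.

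For $\varepsilon=0$, symmetry gives $\ell^i(x^i)=L_\infty\le\log V$. A negative $\Gamma^i$ would give $x^i=-g^i/\|g^i\|$. The correct answer would then have the strictly smallest logit, and the loss would exceed $\log V$. Hence $L_\infty\to\ell_*$.

For small $\varepsilon$, continuous dependence shows that $L_\infty$ comes close to $\ell_*$ at some time, uniformly in the proportions of the exceptions. It stays close because it is nonincreasing. By (5), each $x^i$ then stays near $v_i$, where $\Gamma^i>0$. ∎

**Proof of Theorem 3(d).** Apply the lemma with $\varepsilon=0$ and $\delta$ small. By (5), $\|x_b-v_{y_b}\|^2\le2\delta/\Gamma_*$ for all $t\ge T$. At time $T$ the invisible part of each state has length $1+o(1)$. Hence $\|a\|^2+\|s\|^2\ge c/\delta$ at that time, in the notation of Appendix B.

By (6) and (7), $\|a\|^2/\kappa_1+\|s\|^2/\kappa_0$ is nondecreasing. Also $\beta/(2Q)\le\kappa_1\le\kappa_0\le1$. So $r^2\ge c/\delta$ for all $t\ge T$. Finally,
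$$s_1=r\langle x_b,u\rangle\ge\tfrac12r\langle v_{y_b},u\rangle\ge c/\sqrt\delta .$$
For $\delta$ small enough, (11) fails at every $t\ge T$. ∎

### C.5 Removing the normalization: proof of Proposition 4

Without normalization, only $a_1$ and $s_1$ move. They obey $\dot a_1=\kappa_1f_1p_1$ and $\dot s_1=\kappa_0f_0q_1$, where now $A=p_1a_1$ and $B=q_1s_1$. The loss is strictly decreasing in each of these coordinates and tends to zero. The trajectory starts at the origin and solves
$$ds_1/da_1=(1+n\alpha/\lambda_1)\,\psi(a_1,s_1),$$
where $\psi=f_0q_1/(f_1p_1)>0$ does not depend on $\beta$.

The eigenvalue $\lambda_1=1-\alpha+\beta(n/Q-1)$ increases with $\beta$. By comparison, a larger $\beta$ gives a strictly lower increasing curve. On the lower curve, any given $s_1>0$ is reached only at a larger $a_1$, and hence at a smaller loss. At equal loss, $s_1$ is therefore smaller. The factor $\zeta$ also decreases with $\beta$, and the shift has length $\zeta s_1$. ∎

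## D Exceptions: proof of Theorem 5

We again take $\sigma=1$. Put
$$S=2/\sqrt\varepsilon,\qquad M=2400\,Q,\qquad \delta=1/(C_0Q^2).$$
Terms $o(1)$ refer to $n\to\infty$ with $\varepsilon\le1/2$ fixed.

The regular facts of a kind are interchangeable, so they have the same length and the same visible part. Choose one in each kind $i$, and write $h_i,r_i,x_i,g_i,\Gamma_i,F_i$ for its quantities. Let $i(b)$ be the kind of fact $b$. Fix a time $t_*$ at which the new facts are fitted.

### D.1 The upper bound

We have $E=\mathrm{tr}\,G^{-1}\le n/\gamma$. The matrix $G$ acts as $\gamma$ on vectors that sum to zero on every kind. Conservation thus gives $\sum_b\|h_b-\bar h_{i(b)}\|^2\le n$ at all times. It follows that
$$\operatorname*{mean}_{b\text{ exception}}\|h_b-h_{i(b)}\|^2\le\frac2\varepsilon+\frac2{1-\varepsilon}\le S^2. \tag{13}$$

At time $t_*$, each exception has $\langle x_b,x_{i(b)}\rangle\le1/2$. So $\|h_b-h_{i(b)}\|^2\ge(r_b^2+r_{i(b)}^2)/2$, and
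$$\operatorname*{mean}_{b\text{ exception}}r_b^2+\operatorname*{mean}_ir_i^2\le2S^2. \tag{14}$$
The visible part of the shift (1) therefore has length at most $\sqrt2S$. Any two of its coordinates differ by at most $2S=4/\sqrt\varepsilon$. This proves the first claim.

### D.2 The lower bound

We show that $\sum_ir_i(t_*)\ge c/\sqrt\varepsilon$. This suffices. Indeed, let $j$ be the old answer and $d=\mathbf 1_{\mathcal B}/Q-\mathbf 1_j$. At time $t_*$, every new fact has
$$\langle x_b,d\rangle\ge1/Q-\sqrt2\,\delta\ge1/(2Q).$$
By (1), the shift then raises the average new answer above $j$ by at least $\alpha\sum_ir_i/(4Q^2)$.

**The rule is learned first.** Use Lemma C.1 to choose $T$ with
$$L(T)\le L_{\rm kind}+\theta\varepsilon/M\le\ell_*+3\theta\varepsilon .$$
On $[0,T]$, all facts of a kind have nearly the same visible normalized state, so $t_*>T$. For $t\ge T$, the loss of each regular fact is at most $\ell_*+6Q\theta\varepsilon$. By (5), we can take $\varepsilon_0$ so small that, for all $t\geq T$,
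$$\|x_i-v_i\|\le\tfrac1{10},\qquad \Gamma_*/\sqrt2\le\Gamma_i\le\sqrt2\,\Gamma_* . \tag{15}$$

By (4), two regular facts $b,b'$ of kind $i$ satisfy $h_b-h_{b'}=\nu_i(\xi_b-\xi_{b'})$, where
$$\dot\nu_i=-d_i\nu_i,\qquad d_i=\frac{\gamma\Gamma_i}{nr_i^2},\qquad \nu_i(T)=1+o(1).$$
The invisible part of $h_i$ thus has length at least $\nu_i/\sqrt2$, which gives
$$1-\langle x_i,v_i\rangle\ge\nu_i^2/(4r_i^2). \tag{16}$$

If $\nu_i(t_*)\ge1/e$ for every $i$, then (5), (16) and the bound on the loss give $r_i(t_*)\ge c/\sqrt\varepsilon$, and we are done. Otherwise, let $t_1\in(T,t_*)$ be the first time at which some $\nu_i$ equals $1/e$.

**Little of this decay happens while all regular states are very long.** Let $I$ be the set of times in $[T,t_1]$ at which $\min_ir_i\ge MS$. We claim that
$$\int_Id_i\,dt\le\tfrac14\quad\text{for every }i. \tag{17}$$

Each loss is $\sqrt2\theta$-Lipschitz, and $\|x_b-x_i\|\le2\|h_b-h_i\|/r_i$. By (13), at any time in $I$,
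$$L\ge\tfrac1Q\textstyle\sum_i\ell^i(x_i)-3\theta\varepsilon/M\ge L_{\rm kind}-3\theta\varepsilon/M.$$
Since $L$ is nonincreasing, its total decrease on $I$ is at most $4\theta\varepsilon/M$.

Now fix a time in $I$ and a kind $i$. By (13) and Markov's inequality, at least three quarters of the exceptions of this kind satisfy $\|h_b-h_i\|\le2\sqrt QS\le r_i/20$. Consider such an exception, with answer $y\ne i$. It has $r_b\le2r_i$ and $\|x_b-v_i\|\le1/5$. In particular $|(x_b)_y|\le1/3$, and $\pi_y\le1/2$ because token $i$ has a larger logit than $y$. The $y$-coordinate of $g_b-\Gamma_bx_b$ is therefore at least
$$\theta(1-\pi_y)\big(1-\sqrt2/3\big)\ge\theta/4 .$$
So $\|F_b\|\ge\theta/(8r_i)$. Using $G\succeq\gamma I$ and $\Gamma_i\le\sqrt2\theta$, we obtain
$$-\dot L=\frac{\mathrm{tr}(F^\top GF)}{n^2}\ge\frac\gamma{n^2}\cdot\frac{3\varepsilon n}{4Q}\cdot\frac{\theta^2}{64r_i^2}\ge\frac{\theta\varepsilon}{150\,Q}\,d_i .$$
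Integrating over $I$ gives $\int_Id_i\le600Q/M$, which is (17).

**The remaining decay leaves an irreversible trace.** Define
$$A_i(t)=\frac\gamma n\int_0^t\langle F_i,v_i\rangle\,dt' .$$
Then $A_i(T)=o(1)$. Convexity gives $\langle g_i,v_i-x_i\rangle\ge0$, so
$$r_i\langle F_i,v_i\rangle=\langle g_i,v_i-x_i\rangle+\Gamma_i(1-\langle x_i,v_i\rangle)\ge\Gamma_i(1-\langle x_i,v_i\rangle).$$
With (16), this yields for $t\ge T$
$$\dot A_i\ge\frac{d_i\nu_i^2}{4r_i}\ge0. \tag{18}$$

The kind that reaches $1/e$ at $t_1$ has $\int_T^{t_1}d_i=1+o(1)$. By (17), at least $1/2$ of this integral lies outside $I$. At each time of $[T,t_1]$ outside $I$, consider the kind with the smallest $r_i$. It has $r_i<MS$ and $\nu_i\ge1/e$. By (15), its rate $d_i$ is at least half that of any other kind. Integrating (18) gives, for large $n$,
$$\sum_iA_i(t_*)\ge\frac1{16e^2MS}-o(1)\ge\frac1{120MS}. \tag{19}$$

**This trace keeps the regular states long.** Put $Z_i=\int_0^{t_*}\bar F_i\,dt$. By (4),
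$$\bar h_i(t_*)-\bar h_i(0)=\Big(\frac\gamma n+\frac\beta Q\Big)Z_i+\frac\alpha Q\sum_{i'}Z_{i'} .$$
Conservation gives $\sum_br_b^2\le nE\le n^2/\gamma$. Hence $\bar h_i=O(\sqrt n)$ and $Z_i=O(\sqrt n)$, uniformly in $t_*$.

The difference $h_i-\bar h_i$ starts invisible and has velocity $\gamma(F_i-\bar F_i)/n$. Let $\bar h_i^{\rm exc}$ be the mean state of the exceptions of kind $i$. At time $t_*$,
$$A_i=\langle h_i-\bar h_i,v_i\rangle+\frac\gamma n\langle Z_i,v_i\rangle=\varepsilon\,\langle h_i-\bar h_i^{\rm exc},v_i\rangle+o(1).$$
A fitted exception of kind $i$ has $\langle x_b,v_i\rangle\ge-1/(V-1)-\delta\ge-3\delta$. Combining this with (14) and (19),
$$\sum_ir_i\ \ge\ \frac1\varepsilon\sum_iA_i-3\sqrt2\,\delta QS-o(1)\ \ge\ \frac SQ\Big(\frac1{480\cdot2400}-\frac{3\sqrt2}{C_0}\Big)-o(1).$$
The bracket is positive for $C_0=10^7$. Hence $\sum_ir_i(t_*)\ge c/\sqrt\varepsilon$ for large $n$. ∎
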